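# COUNTING THE STEPS OF KERNEL QUANTILE ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A kernel quantile estimate of degree $p$ consists of finitely many polynomial pieces. We find their asymptotic number in a location-scale model, for kernels of Epanechnikov type and bandwidths $b$ between $n^{-1+\delta}$ and $n^{-\delta}$. The covariates are stationary and ergodic with a bounded continuous conditional density. The innovations are iid and independent of the covariates, and need have no moments. If the drift has a continuous derivative of order $p+1$ that is not identically zero, the count is equivalent to an explicit integral of order $\sqrt{n/b}+nb^{p+1}$. It thus contains a variance term and a bias term, and minimizing it over a grid selects a bandwidth without pilot estimates. For the local linear estimate with the Epanechnikov kernel, the resulting weighted absolute error is asymptotically within 3.5% of the best on the grid. It is within 0.35% if the selected bandwidth is multiplied by $2^{1/5}$.

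# 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be observations from the stochastic regression model

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i, \tag{1}$$

where $(X_i)$ is stationary and the $\varepsilon_i$ are independent and identically distributed (iid) with $\tau$-quantile zero. The drift $\mu$ is then a conditional quantile and $\sigma$ is a scale function.

Zhao and Wu (2006) estimated $\mu$ by a kernel-weighted median and obtained Bahadur representations under dependence and heavy tails. They met two practical obstacles. The raw estimate is not smooth, so they evaluated it on a grid and smoothed it again. An automatic bandwidth was hard to obtain, so they chose the first-stage bandwidth by eye. Their raw estimate is in fact a step function. We ask how many steps it has, and find that the answer bears directly on the choice of bandwidth.

We treat local polynomial fits of any degree $p$ (Chaudhuri, 1991). As the window moves, the fitted polynomial stays fixed for a while and then changes abruptly. Under the conditions of Section 3, and when $\mu^{(p+1)}\not\equiv0$, the number $J_n(b)$ of changes is equivalent to an explicit quantity of order

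$$n\{(nb)^{-1/2}+b^{p+1}\}.$$

This is $n$ times the usual sum of standard deviation and bias. So a wider window does not always give fewer steps. The smallest count on a fine grid of bandwidths is of order $n^{2/3}$ for the kernel median and $n^{3/5}$ for the local linear fit. For odd $p$, the bandwidth attaining it has optimal weighted absolute error up to a factor depending only on $p$ and the kernel. For $p=1$ and the Epanechnikov kernel that factor is below $1.035$.

The closest earlier work varies the quantile level instead of the window. Koenker and d'Orey (1987) computed the linear regression quantile process by parametric programming, and Portnoy (1991) showed that it has $O_p(n\log n)$ breakpoints; see also Chernozhukov *et al.* (2022). Riedel (1997) counted zeros of linear kernel estimates, and Meyer and Woodroofe (2000) related the number of steps of isotonic regression to its risk. We know of no earlier asymptotic count for a moving kernel window.

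Bandwidth rules for quantile smoothing include the rule of thumb of Yu and Jones (1998) and the local selection method of Spokoiny *et al.* (2013). Our rule is nearer in spirit to the quasi-optimality criterion for inverse problems (Bauer and Reiß, 2008) and to the double kernel method (Devroye, 1989), both of which read the error from the instability of an estimate. Our treatment of the limiting absolute error follows Hall and Wand (1988). For iid data, Guerre and Sabbah (2012) give expansions of the estimate that are uniform in the bandwidth.

The proofs start from the optimality criterion and finite-sample density of Koenker and Bassett (1978). Portnoy (2012) combined that density with local limit expansions, and counting pivots by a sum over bases is familiar from Borgwardt (1987).

Our conditions on the covariates allow long memory, and no summability of dependence measures is needed. We do require $(\varepsilon_i)$ to be independent of $(X_i)$. This excludes the autoregressive case $X_i=Y_{i-1}$, which Zhao and Wu's representations cover.

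Section 2 defines the steps and Section 3 states the results. Section 4 works out examples, and Section 5 contains the proofs.

# 2 Kernel quantile estimates and their steps

Fix $\tau\in(0,1)$, an integer $p\ge0$ and a compact interval $\mathcal T$ of positive length. Put $d=p+1$ and $\rho_\tau(y)=y(\tau-\mathbf 1_{y<0})$. Let $\hat P_x$ minimize

$$\sum_{i=1}^nK\Big(\frac{X_i-x}{b}\Big)\rho_\tau(Y_i-P(X_i)) \tag{2}$$

over polynomials $P$ of degree at most $p$, and let $\hat\mu_b(x)=\hat P_x(x)$. The choice $p=0$, $\tau=1/2$ gives the kernel median.

If at least $d$ distinct covariate values have positive weight, the minimizers form a compact polytope, and each vertex interpolates $d$ observations of positive weight. We take the vertex with lexicographically smallest coefficients. Otherwise we set $\hat P_x=0$. A *step* is a point at which $x\mapsto\hat P_x$ is not locally constant, and $J_n(b)$ is the number of steps in $\mathcal T$. We measure the error of the estimate by

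$$\mathcal L_n(b)=\int_{\mathcal T}|\hat\mu_b(x)-\mu(x)|\,\frac{f_X(x)}{\sigma(x)}\,dx,$$

where $f_X$ is the density of $X_0$.

Some notation is needed. Write $z(u)=(1,u,\dots,u^p)^\top$ and

$$S=\int Kzz^\top,\qquad A=\int K'zz^\top,\qquad R(u)=K(u)AS^{-1}z(u)-K'(u)z(u).$$

Let $m=\int u^dR(u)\,du$, let $\Gamma$ be a centered normal vector with covariance $\int RR^\top$, and let $Z$ be standard normal. For $v\in\mathbb R^d$ define the norm

$$\|v\|_K=\frac1{p!\det S}\int_{[-1,1]^d}\big|\det(z(u_1),\dots,z(u_d))\big|\,\big|\det(z(u_1),\dots,z(u_p),v)\big|\prod_{j=1}^pK(u_j)\,du. \tag{3}$$

The equivalent kernel $K_*(u)$ is the first component of $K(u)S^{-1}z(u)$, and $m_*=\int u^dK_*(u)\,du$. We write $\|\cdot\|_2$ for the $L^2$ norm of a function and $\mathcal T_\epsilon$ for the closed $\epsilon$-neighborhood of $\mathcal T$.

# 3 Main results

Fix $\epsilon>0$.

**Condition 1** (Covariates). $X_i=G(\mathcal F_i)$, where $G$ is measurable, $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ and $(\eta_i)$ is stationary and ergodic. On $\mathcal T_\epsilon$, the conditional density $f_1(\cdot|\mathcal F_0)$ of $X_1$ given $\mathcal F_0$ exists, is continuous and is bounded by a constant $c_0$. Moreover $f_X=\mathbb Ef_1(\cdot|\mathcal F_0)$ is positive there.

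**Condition 2** (Regularity). The $\varepsilon_i$ are iid and independent of $(X_i)$, with $\mathbb P(\varepsilon_0\le0)=\tau$. They have a density $f_\varepsilon$ that is continuous and positive near $0$. On $\mathcal T_\epsilon$, $\sigma$ is continuous and positive, and $\mu$ has $d$ continuous derivatives.

**Definition 1.** *The class $\mathcal K$ consists of the continuous probability densities that vanish outside $(-1,1)$ and coincide on $(-1,1)$ with an even polynomial that is positive there.*

The Epanechnikov, biweight and triweight kernels belong to $\mathcal K$.

## 3.1 The number of steps

Put

$$a(x)=\frac{\mu^{(d)}(x)}{d!},\qquad \varsigma(x)=\frac{\sigma(x)\sqrt{\tau(1-\tau)}}{f_\varepsilon(0)\sqrt{f_X(x)}},\qquad e_n(b)=b^d+(nb)^{-1/2},$$

and define

$$\Lambda_n(b)=nf_\varepsilon(0)\int_{\mathcal T}\mathbb E\Big\|b^da(x)m+\frac{\varsigma(x)}{\sqrt{nb}}\Gamma\Big\|_K\frac{f_X(x)}{\sigma(x)}\,dx, \tag{4}$$

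$$\mathcal R_n(b)=\int_{\mathcal T}\mathbb E\Big|b^da(x)m_*+\frac{\varsigma(x)}{\sqrt{nb}}\|K_*\|_2Z\Big|\,\frac{f_X(x)}{\sigma(x)}\,dx. \tag{5}$$

**Theorem 1.** *Assume Conditions 1 and 2, and let $K\in\mathcal K$ and $0<\delta<1/2$.*

*(i) For every deterministic sequence $b_n\in[n^{-1+\delta},n^{-\delta}]$,*

$$J_n(b_n)=\Lambda_n(b_n)+o_p(ne_n(b_n)).$$

*(ii) If $\mathcal B_n\subset[n^{-1+\delta},n^{-\delta}]$ is deterministic and has at most $n$ elements, then*

$$\max_{b\in\mathcal B_n}\frac{[\Lambda_n(b)-J_n(b)]_+}{ne_n(b)}=o_p(1)\qquad\text{and}\qquad\max_{b\in\mathcal B_n}\frac{|\mathcal L_n(b)-\mathcal R_n(b)|}{e_n(b)}=o_p(1).$$

**Remark 1.** Let $\pi_d$ be the monic orthogonal polynomial of degree $d$ for the weight $K$. Since $\int Rz^\top=0$, integration by parts gives

$$m=\int R\pi_d=-\int K'z\pi_d=\int Kz\pi_d'\ne0.$$

In particular $\Gamma\not\equiv0$. By convexity and symmetry,

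$$\mathbb E\|sm+t\Gamma\|_K\ge\max(|s|\|m\|_K,\ |t|\mathbb E\|\Gamma\|_K).$$

Hence, if $\mu^{(d)}\not\equiv0$ on $\mathcal T$, then $\Lambda_n(b)\asymp ne_n(b)$ and $J_n(b_n)/\Lambda_n(b_n)\to1$ in probability. Also $m_*=-\pi_d(0)$. This is nonzero for odd $p$, because $\pi_d$ is then even with simple zeros. For such $p$ and $\mu$ we have $\mathcal R_n(b)\asymp e_n(b)$. ◇

## 3.2 The bandwidth with the fewest steps

The count (4) and the risk (5) involve the unknown functions in the same way. They differ only through the factor $nf_\varepsilon(0)$ and quantities determined by $K$ and $p$. This suggests minimizing the count. Fix $0<\delta<1/(2p+3)$ and let

$$\mathcal B_n=\{n^{-\delta}(1+1/\log n)^{-j}:j\ge0\}\cap[n^{-1+\delta},n^{-\delta}],\qquad \hat b\in\operatorname*{argmin}_{b\in\mathcal B_n}J_n(b). \tag{6}$$

**Theorem 2.** *Assume Conditions 1 and 2, $K\in\mathcal K$ and $\mu^{(p+1)}\not\equiv0$ on $\mathcal T$.*

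*(i) Both $n^{1/(2p+3)}\hat b$ and $n^{-(p+2)/(2p+3)}J_n(\hat b)$ converge in probability to positive finite constants.*

*(ii) If $p$ is odd, there is a constant $C(K,p)$, depending on nothing else, such that*

$$\frac{\mathcal L_n(\hat b)}{\min_{b\in\mathcal B_n}\mathcal L_n(b)}\le C(K,p)+o_p(1).$$

For the most common choice of estimate, the constant is close to one.

**Corollary 1.** *Under the conditions of Theorem 2, let $p=1$ and $K(u)=\frac34(1-u^2)_+$, and let $b_n^*$ minimize $\mathcal R_n$. Then $\hat b/b_n^*$ converges in probability to a constant in*

$$[(3/8)^{1/5},(9/14)^{1/5}]\subset(0.82,0.92).$$

*Moreover, with probability tending to one,*

$$\mathcal L_n(\hat b)\le1.035\min_{b\in\mathcal B_n}\mathcal L_n(b)\qquad\text{and}\qquad\mathcal L_n(2^{1/5}\hat b)\le1.0035\min_{b\in\mathcal B_n}\mathcal L_n(b).$$

**Remark 2.** The rule (6) uses no estimate of $\mu''$, $\sigma$, $f_X$ or $f_\varepsilon(0)$, and it has the same form for every $\tau$. The results are limits for a fixed model, and we claim no uniformity over classes of drifts. The grid needs an upper end, because the weights hardly change with $x$ when $b$ is very large. ◇

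# 4 Examples

## 4.1 The kernel median

For $p=0$ we have $R=-K'$, $m=1$ and $\|v\|_K=2|v|$. With $\tau=1/2$,

$$\Lambda_n(b)=\int_{\mathcal T}\mathbb E\Big|\frac{2nbf_\varepsilon(0)f_X(x)\mu'(x)}{\sigma(x)}+\|K'\|_2\sqrt{\frac{nf_X(x)}b}\,Z\Big|\,dx.$$

Suppose the conditions of Theorem 1 hold. If $nb^3\to0$, the Epanechnikov kernel gives

$$J_n(b)=(1+o_p(1))\sqrt{\frac{3n}{\pi b}}\int_{\mathcal T}\sqrt{f_X(x)}\,dx,$$

whatever $\mu$, $\sigma$ and $f_\varepsilon$ may be. If $\mu$ is not constant on $\mathcal T$, there are of order $n^{4/5}$ steps at the usual bandwidth $b\asymp n^{-1/5}$. The fewest steps, of order $n^{2/3}$, occur at $b\asymp n^{-1/3}$. For the kernel median of a smooth drift, (6) therefore undersmooths.

## 4.2 The local linear estimate

Let $p=1$ and $K(u)=\frac34(1-u^2)_+$. Then $S=\operatorname{diag}(1,1/5)$ and $AS^{-1}z(u)=(-5u,-1)^\top$. On $(-1,1)$,

$$R(u)=\tfrac34(5u^3-3u,\ 3u^2-1)^\top,\qquad m=(0,2/5)^\top,\qquad\operatorname{cov}\Gamma=\operatorname{diag}(9/14,9/10).$$

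Since $\int_{-1}^1|u'-u|\,du'=1+u^2$, formula (3) becomes

$$\|(v_0,v_1)\|_K=\frac{15}4\int_{-1}^1(1-u^4)\,|v_1-uv_0|\,du. \tag{7}$$

Also $m_*=1/5$ and $\|K_*\|_2^2=3/5$. The weight in (7) has total mass 6, and $\mathbb E|s+tZ|$ increases in both $|s|$ and $|t|$. Comparing (4) with (5) gives

$$7\le\frac{\Lambda_n(b)}{nf_\varepsilon(0)\mathcal R_n(b)}\le12$$

for every $n$ and $b$.

## 4.3 Linear processes

Let $X_i=\eta_i+\sum_{j\ge1}a_j\eta_{i-j}$, where the $\eta_i$ are iid with a bounded, continuous and positive density $f_\eta$, and the series converges almost surely. Then $f_1(x|\mathcal F_0)=f_\eta(x-\sum_{j\ge1}a_j\eta_{1-j})$, so Condition 1 holds. Long memory and infinite variance are both allowed, and neither affects the form of (4).

# 5 Proofs

The letters $c$ and $C$ denote positive constants whose values may change. Put $L=\log n$ and $\omega=\exp(-L^{3/2})$. A quantity is *negligible* if it is $O(n^C\omega)$; for example, $e^{-cL^2}$ is negligible.

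Fix $\mathcal B_n$ as in Theorem 1(ii), taking $\mathcal B_n=\{b_n\}$ for part (i). All estimates are uniform in $x\in\mathcal T$ and $b\in\mathcal B_n$. Given $x$ and $b$, write

$$u_i=\frac{X_i-x}b,\qquad z_i=z(u_i),\qquad W=\{i\le n:|u_i|\le2\},\qquad k=nbf_X(x),\qquad\lambda=nb\,e_n(b).$$

Then $k\ge cn^\delta$ and $\lambda\asymp\sqrt k+kb^d$.

**Lemma 1.** *With probability tending to one, the following hold for all $x$ and $b$.*

*(a) $\#\{i:u_i\in I\}=k(|I|+o(1))$ for all intervals $I\subset[-2,2]$, with a deterministic bound on the $o(1)$.*

*(b) $|u_i-u_j|\ge n^{-3}$ for distinct $i,j\in W$.*

*(c) For every $\xi\in\mathbb R^d$ with $n^{-1}\le|\xi|\le\omega^{-2}$, at least $k$ indices $i$ satisfy*

$$\operatorname{dist}(K(u_i)\xi^\top z_i,\,2\pi\mathbb Z)\ge c\min(1,|\xi|).$$

*Proof.* (a) By the ergodic theorem in the separable Banach space $C(\mathcal T_\epsilon)$, we have $n^{-1}\sum_if_1(\cdot|\mathcal F_{i-1})\to f_X$ uniformly, almost surely.

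For an interval $I'\subset\mathcal T_\epsilon$ of length at most $5b$, the variables $\mathbf 1_{X_i\in I'}-\int_{I'}f_1(y|\mathcal F_{i-1})\,dy$ are martingale differences bounded by 1. Their total conditional variance is at most $s=5c_0nb$. Freedman's (1975) inequality bounds the probability that their sum exceeds $t$ in modulus by $2\exp\{-t^2/(2s+2t)\}$. Take $t=L\sqrt{nb}$ and a union bound over $b$ and over endpoints in $n^{-2}\mathbb Z$. Monotonicity in $I'$ and continuity of $f_X$ give (a).

(b) The failure probability is at most $2c_0n^2n^{-3}$.

(c) On $[-1,1]$, $\phi(u)=K(u)\xi^\top z(u)$ is a polynomial of bounded degree that vanishes at $\pm1$. Hence $\sup|\phi'|\asymp|\xi|$. Given $\kappa>0$, Remez's inequality provides $c_1>0$ such that $|\phi'|\ge c_1|\xi|$ outside a set of length $\kappa/2$. The set where $|\phi'|\ge c_1|\xi|$ consists of boundedly many intervals, and on each of them $\phi$ is monotone with range of length at most $C|\xi|$.

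It follows that $\{u:\operatorname{dist}(\phi(u),2\pi\mathbb Z)\le2c\min(1,|\xi|)\}$ has length at most $\kappa/2+Cc/c_1$, which is at most $\kappa$ for small $c$. The number of $u_i$ in this set is stochastically dominated by a binomial variable with parameters $n$ and $c_0b\kappa$. For small $\kappa$ it is below $k/2$ with probability at least $1-\exp(-c'n^\delta)$.

Take a union bound over $b$ and over an $\omega^4$-net of pairs $(x,\xi)$, which has $\exp(O(L^{3/2}))$ points. Passing to a net point changes $K(u_i)\xi^\top z_i$ by $o(n^{-1})$. Since $(2+o(1))k$ indices have $|u_i|<1$, (c) follows. ◇

From now on we fix covariates with these properties, and $\mathbb P$ and $\mathbb E$ are conditional on them. The $Y_i$ are then independent.

Let $P_0$ be the Taylor polynomial of $\mu$ at $x$ of degree $p$. We identify $\theta\in\mathbb R^d$ with the polynomial $y\mapsto P_0(y)+z((y-x)/b)^\top\theta$. The weights in (2) at the point $x+sb$ are $w_i(s)=K(u_i-s)$. For $0<h\le1/(\lambda L^2)$, put

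$$w_i=w_i(0),\qquad v_i=\frac{w_i(h)-w_i}{h},\qquad \psi_i(\theta)=\tau-\mathbf 1\{Y_i<P_0(X_i)+z_i^\top\theta\},$$

$$M_1(\theta)=\sum_{i\in W}w_iz_i\,\mathbb E\psi_i(\theta),\qquad M_2(\theta)=\sum_{i\in W}v_iz_i\,\mathbb E\psi_i(\theta).$$

The $v_i$ are bounded, and $v_i=-K'(u_i)+o(1)$ for all but $o(k)$ indices.

Let $\gamma=f_\varepsilon(0)/\sigma(x)$, $a=a(x)$ and $r_i=\mu(X_i)-P_0(X_i)=b^d(au_i^d+o(1))$. For $|\theta|\le1/L$ and $i\in W$, the density of $Y_i$ at $P_0(X_i)+z_i^\top\theta$ is $\gamma+o(1)$, and $\mathbb E\psi_i(\theta)=(\gamma+o(1))(r_i-z_i^\top\theta)$. By Lemma 1(a), in this range,

$$\nabla M_1=-k\gamma(S+o(1)),\qquad\nabla M_2=k\gamma(A+o(1)). \tag{8}$$

The map $-M_1$ is the gradient of a convex function, and $M_1(0)=k\gamma b^d(a\int u^dKz+o(1))$. So $M_1$ has a zero $\theta^*$, with

$$\theta^*=b^d\Big(aS^{-1}\!\int u^dKz+o(1)\Big),\qquad M_2(\theta^*)=k\gamma b^d(am+o(1)). \tag{9}$$

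Let $\Theta=\{\theta:|\theta-\theta^*|\le Lk^{-1/2}\}$.

A *basis* is a subset $B$ of $W$ with $d$ elements. Let $\theta_B$ interpolate the observations in $B$; almost surely it interpolates no others. Put $\Delta_B=|\det(z_j)_{j\in B}|$, and let $(\ell_j)_{j\in B}$ be the dual basis of $(z_j)_{j\in B}$. Cramer's rule and Lemma 1(b) give

$$c\le|\ell_j|\le C/\Delta_B\le n^C.$$

The vector $\theta_B$ is independent of $(Y_i)_{i\notin B}$, and its density on $\Theta$ is $\Delta_B\gamma^d(1+o(1))$. Define

$$g_B(s)=\sum_{i\in W\setminus B}w_i(s)z_i\psi_i(\theta_B),\qquad\Pi_B(s)=\Big\{\sum_{j\in B}t_jw_j(s)z_j:\ \tau-1\le t_j\le\tau\Big\},$$

and $V_B=(g_B(h)-g_B(0))/h$.

At the point $x+sb$, the subdifferential of (2) at $\theta_B$ is $-g_B(s)-\Pi_B(s)$. Thus $B$ is optimal if and only if $-g_B(s)\in\Pi_B(s)$. If $-g_B(s)$ is an interior point, then $\theta_B$ is the unique minimizer at and near $x+sb$. We call $x+sb$ *critical* if $-g_B(s)\in\partial\Pi_B(s)$ for some basis with positive weights. At a noncritical point the minimizer is unique and locally constant, so every step is critical.

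**Lemma 2.** *For any constant $C_0$, the probability that some basis has $\theta_B\notin\Theta$ and $|g_B(0)|\le C_0$ is negligible.*

*Proof.* Condition on $\theta_B=\theta\notin\Theta$, and let $e=(\theta-\theta^*)/|\theta-\theta^*|$. By convexity and (8),

$$-e^\top M_1(\theta)\ge-e^\top M_1(\theta^*+Lk^{-1/2}e)\ge cL\sqrt k.$$

The vector $g_B(0)$ is a sum of $O(k)$ bounded independent terms, with mean $M_1(\theta)+O(1)$. Hoeffding's inequality gives $\mathbb P(|g_B(0)|\le C_0\mid\theta_B=\theta)\le e^{-cL^2}$. There are at most $n^d$ bases. ◇

Given $\theta_B$, the pair $(g_B(0),V_B)$ is discrete, and its limiting covariance may be singular. We therefore smooth its two components on different scales. With independent standard normal vectors $Z_1,Z_2$ in $\mathbb R^d$, put

$$\tilde g=g_B(0)+\omega Z_1,\qquad\tilde V=V_B+\sqrt kL^{-2}Z_2.$$

Let $Q$ be the covariance of $k^{-1/2}\sum_{i\in W}(w_iz_i,v_iz_i)\psi_i(\theta^*)$ plus $\operatorname{diag}(0,L^{-4}I)$, and let $\varphi_Q$ be the $N(0,Q)$ density. By Lemma 1(a),

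$$Q=\tau(1-\tau)\int\binom{Kz}{-K'z}\binom{Kz}{-K'z}^{\!\top}+o(1). \tag{10}$$

The upper left block of the limit is positive definite. It follows that $cL^{-4}I\le Q\le CI$, and hence $|\nabla\varphi_Q|\le L^C$.

**Lemma 3.** *Given $\theta_B=\theta\in\Theta$, the density of $k^{-1/2}(\tilde g-M_1(\theta),\tilde V-M_2(\theta))$ differs from $\varphi_Q$ by at most $L^Ck^{-1/2}$ everywhere. The same holds for the marginal densities of the first $d$ coordinates.*

*Proof.* We bound the integrated difference of the characteristic functions at $(\xi,\xi')\in\mathbb R^{2d}$.

On $\mathcal C=\{|\xi|\le L^4,\ |\xi'|\le L^3\}$, a third-order Taylor expansion shows that their logarithms differ by $O(L^Ck^{-1/2})$. Here we use $\operatorname{var}\psi_i(\theta)-\operatorname{var}\psi_i(\theta^*)=O(Lk^{-1/2})$, and that omitting $B$ changes the unnormalized means and covariances by $O(1)$. The volume of $\mathcal C$ is $O(L^C)$.

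Outside $\mathcal C$ the normal characteristic function has a negligible integral, since $Q\ge cL^{-4}I$. The other characteristic function contains the factor

$$\exp\{-\omega^2|\xi|^2/(2k)-|\xi'|^2/(2L^4)\}.$$

This makes the region where $|\xi'|>L^3$ or $|\xi|>L\sqrt k/\omega$ negligible.

There remains the region $L^4<|\xi|\le L\sqrt k/\omega$, $|\xi'|\le L^3$. Each $\psi_i(\theta)$ is a shifted Bernoulli variable with probabilities bounded away from zero. Its characteristic function at $t$ therefore has modulus at most $\exp\{-c\operatorname{dist}(t,2\pi\mathbb Z)^2\}$. By Lemma 1(c), at least $k-d$ of the numbers $k^{-1/2}(w_i\xi+v_i\xi')^\top z_i$, $i\notin B$, lie at distance at least

$$c\min(1,|\xi|/\sqrt k)-CL^3/\sqrt k\ge c'L^4/\sqrt k$$

from $2\pi\mathbb Z$. The product of the moduli is at most $e^{-cL^8}$, so this region is negligible too.

Fourier inversion gives the first claim. Setting $\xi'=0$ gives the second. ◇

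In particular $\tilde g$ has a bounded density. Pass to the coordinates $\ell_j^\top g_B(0)$, each of which is at most $n^C$ in modulus. Given $\theta_B=\theta\in\Theta$, for fixed numbers $y_j,y_l$ with $j\ne l$ and for $0\le\kappa\le1$, we obtain

$$\begin{aligned}&\mathbb P(|\ell_j^\top g_B(0)-y_j|\le\kappa)\le n^C(\kappa+\omega),\\&\mathbb P(|\ell_j^\top g_B(0)-y_j|\le\kappa,\ |\ell_l^\top g_B(0)-y_l|\le\kappa)\le n^C(\kappa^2+\omega).\end{aligned} \tag{11}$$

By Lemma 2 and (11) with $\kappa=0$, any given point is critical with negligible probability.

**Proposition 1.** *Uniformly for $\omega^{1/3}/2\le h\le1/(\lambda L^2)$ with $x+hb\in\mathcal T$,*

$$\mathbb P(\hat P_x\ne\hat P_{x+hb})=h\Big\{\mathbb E\big\|k\gamma b^dam+\sqrt{\tau(1-\tau)k}\,\Gamma\big\|_K+o(\lambda)\Big\}.$$

*Proof.* Negligible terms are $o(h)$, and we omit them. In particular we may assume that neither endpoint is critical.

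*Reduction to a sum over bases.* A basis is optimal at $x$ but not at $x+hb$ exactly when $-g_B(0)\in E_B(V_B)$, where

$$E_B(v)=\Pi_B(0)\setminus(\Pi_B(h)+hv).$$

By Lemma 2 the required probability is

$$(1+o(1))\gamma^d\sum_B\Delta_B\int_\Theta\mathbb P\big(-g_B(0)\in E_B(V_B)\mid\theta_B=\theta\big)\,d\theta. \tag{12}$$

Here and in the rest of this proof, $B$ ranges over bases with all $w_j>0$.

Let $E_B^+(v)$ be the set of $y$ such that $y'\in E_B(v')$ for some $(y',v')$ with $|y'-y|\le L\omega$ and $|v'-v|\le\sqrt k/L$. Define $E_B^-(v)$ in the same way, with "all" in place of "some". Outside a negligible event, $|Z_1|\le L$, $|Z_2|\le L$ and, by Hoeffding's inequality, $|\tilde V-M_2(\theta)|\le L\sqrt k$. So the integrand in (12) lies between the probabilities of the two events

$$\{-\tilde g\in E_B^\pm(\tilde V),\ |\tilde V-M_2(\theta)|\le L\sqrt k\}. \tag{13}$$

By (8) and (9), only values $v$ of $\tilde V$ with $|v|\le CL\lambda$ occur in (13).

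*Volumes.* We claim that for such $v$,

$$\sum_B\Delta_B\operatorname{vol}E_B^\pm(v)=hk^d\det S\,\{\|v\|_K+o(|v|+\sqrt k)\}. \tag{14}$$

Use the coordinates $\ell_j^\top y$, in which volumes must be multiplied by $\Delta_B$. Then $\Pi_B(0)$ is a box with sides $w_j$. The two faces of $\Pi_B(h)+hv'$ in direction $j$ are those of this box, displaced by

$$h\ell_j^\top v+O(h|\ell_j|\sqrt k/L).$$

Put $U_B(v)=\Delta_B\sum_{j\in B}|\ell_j^\top v|\prod_{l\in B\setminus\{j\}}w_l$, which is at most $C|v|$. Covering $E_B^+(v)$ by slabs along the faces, and using $\Delta_B|\ell_j|\le C$, gives

$$\operatorname{vol}E_B^+(v)\le hU_B(v)+Ch\sqrt k/L.$$

Now suppose that $\Delta_B$ and all $w_j$, $j\in B$, are at least $L^{-1/4}$. Since $h|v|\le C/L$, each displacement is $O(L^{-3/4})=o(w_j)$. In each direction, $E_B^-(v)$ contains a slab along the face that moves inward. The overlaps of these slabs are of smaller order, so

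$$\operatorname{vol}E_B^-(v)\ge(1-o(1))hU_B(v)-Ch\sqrt k/L.$$

By Lemma 1(a) there are only $o(k^d)$ other bases.

Finally, $\Delta_B|\ell_j^\top v|$ is the absolute determinant obtained on replacing $z_j$ by $v$. Lemma 1(a) and (3) give

$$\sum_B\Delta_BU_B(v)=k^d\det S\,\{\|v\|_K+o(|v|)\},$$

the factor $1/p!=d/d!$ coming from the sum over $j$ and the unordered bases. This proves (14).

*Integration.* The sets $E_B^\pm(v)$ lie in a fixed ball. By Lemma 3 and the bound on $\nabla\varphi_Q$, the density of $(\tilde g,\tilde V)$ on the events (13) is

$$k^{-d}\Big\{\varphi_Q\Big(-\frac{M_1(\theta)}{\sqrt k},\frac{v-M_2(\theta)}{\sqrt k}\Big)+O(L^Ck^{-1/2})\Big\}.$$

The ranges of $\theta$ and $v$ have volumes $O(L^dk^{-d/2})$ and $O(L^dk^{d/2})$. By (14), the error term contributes $O(h\lambda L^Ck^{-1/2})=o(h\lambda)$ to (12).

The main term does not depend on $B$, so (14) applies to it directly. Substitute $y_1=-M_1(\theta)/\sqrt k$ and $y_2=(v-M_2(\theta))/\sqrt k$. By (8), the first substitution is one-to-one, its range contains a ball of radius $cL$ about zero, and

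$$d\theta=\frac{(1+o(1))\,dy_1}{k^{d/2}\gamma^d\det S},\qquad v=M_2(\theta^*)+\sqrt k\{(AS^{-1}+o(1))y_1+y_2\}.$$

All the normalizing factors cancel. Both bounds for (12) thus equal

$$h\int\big\|M_2(\theta^*)+\sqrt k(AS^{-1}y_1+y_2)\big\|_K\,\varphi_Q(y_1,y_2)\,dy_1dy_2+o(h\lambda).$$

By (10), the covariance of $AS^{-1}y_1+y_2$ under $\varphi_Q$ tends to $\tau(1-\tau)\int RR^\top$. The result now follows from (9). ◇

When $\mathcal T$ is divided into cells of length $hb$, let $J^{(h)}$ be the number of cells whose endpoints have different fitted polynomials. The next lemma shows that a very fine grid finds every step.

**Lemma 4.** *If $h\asymp\omega^{1/3}$, then $\mathbb P(J_n(b)=J^{(h)})\to1$.*

*Proof.* There are $O(n/h)$ cells, so the union of one negligible event per cell has probability tending to zero. We may therefore assume that no endpoint is critical.

Parametrize a cell as $x+sb$, $0\le s\le h$. A basis that is optimal somewhere in the cell has $|g_B(0)|\le C$. By Lemma 2 we may assume that every such basis has $\theta_B\in\Theta$. Optimality of $B$ means that the $2d$ functions

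$$\phi_j^+(s)=\tau w_j(s)+\ell_j^\top g_B(s),\qquad\phi_j^-(s)=(1-\tau)w_j(s)-\ell_j^\top g_B(s),\qquad j\in B,$$

are nonnegative. They have Lipschitz constants at most $n^C$. Between the knots $X_i\pm b$ they are polynomials with second derivatives at most $n^C$.

Let $\beta=1/(2\deg K)$. At most $Cnh^{\beta-1}$ cells lie within distance $bh^\beta$ of a knot. By (11), each contains a critical point with probability at most $n^Ch$. Since $n^Ch^\beta\to0$, we may assume that none does.

In any other cell, each weight is either zero throughout or at least $ch^{1/2}$ throughout. Take a basis with positive weights and $\theta_B\in\Theta$. There are three ways for its $2d$ functions to have more than one zero in the cell, counted with multiplicity.

1. Both $\phi_j^+$ and $\phi_j^-$ have a zero. This is impossible, since their sum is $w_j(s)\ge ch^{1/2}$ and each varies by at most $n^Ch$.
2. Functions with two different indices $j$ have zeros. By (11) this has probability at most $n^Ch^2$.
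3. One function has two zeros. Its value at $s=0$ is then at most $n^Ch^2$ in modulus, which again has probability at most $n^Ch^2$.

Summing over bases and cells gives $n^Ch\to0$. So we may assume that each such basis has at most one zero in the cell, and that this zero is simple.

The cell now has finitely many critical points. A basis that is optimal just to one side of a critical point is optimal at that point by continuity. It must have a zero there, since otherwise it would be the only optimal basis and the point would not be critical. Two consecutive critical points would give two zeros to the basis that is optimal between them, so the cell has at most one.

If it has one, the basis that is optimal on its left has a simple zero there, and is not optimal anywhere on its right in the cell. The point is then a step, and the fits at the two endpoints differ. If it has none, the fit is constant on the cell. ◇

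*Proof of Theorem 1.* Choose $h_1$ between $1/(2\lambda L^2)$ and $1/(\lambda L^2)$ so that $|\mathcal T|/(bh_1)$ is an integer. Choose $h_0$ between $\omega^{1/3}/2$ and $\omega^{1/3}$ so that $h_1/h_0$ is an integer. Summing Proposition 1 over the cells gives a Riemann sum for (4), so

$$\mathbb EJ^{(h)}=\Lambda_n(b)+o(ne_n(b)),\qquad h=h_0,h_1. \tag{15}$$

Group the coarse cells into $O(1/b)$ consecutive blocks of length comparable to $b$. Each block contributes at most $C\lambda L^2$ to $J^{(h_1)}$. The blocks split into boundedly many classes, within each of which the contributions depend on disjoint sets of responses. By Hoeffding's inequality, outside a negligible event,

$$|J^{(h_1)}-\mathbb EJ^{(h_1)}|\le\lambda L^3b^{-1/2}=o(ne_n(b)). \tag{16}$$

Also $J_n(b)\ge J^{(h_1)}$ unless a coarse grid point is critical, which has negligible probability. A union bound over $b$ proves the first claim in (ii).

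For (i), the difference $J^{(h_0)}-J^{(h_1)}$ is nonnegative, and by (15) its mean is $o(ne_n(b))$. Markov's inequality, (16) and Lemma 4 give the result.

It remains to treat the loss. Let $\hat\theta$ represent $\hat P_x$, so that its first component $\hat\theta_0$ equals $\hat\mu_b(x)-\mu(x)$. For a function $H$ on $\Theta$ with $0\le H\le L^C$, up to a negligible term,

$$\mathbb E[H(\hat\theta);\hat\theta\in\Theta]=(1+o(1))\gamma^d\sum_B\Delta_B\int_\Theta H(\theta)\,\mathbb P(-g_B(0)\in\Pi_B(0)\mid\theta_B=\theta)\,d\theta.$$

Here $\operatorname{vol}\Pi_B(0)=\Delta_B\prod_{j\in B}w_j$. The Cauchy–Binet formula gives

$$\sum_B\Delta_B^2\prod_{j\in B}w_j=\det\sum_iw_iz_iz_i^\top=k^d(\det S+o(1)).$$

Apply the marginal version of Lemma 3 and substitute $y_1=-M_1(\theta)/\sqrt k$ as before. Up to a factor $1+o(1)$ and an additive $o(1)$, the expectation becomes the integral of $H$ against the first marginal of $\varphi_Q$.

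Take $H(\theta)=|\theta_0|/e_n(b)$ and note that $\theta=\theta^*+(\gamma\sqrt k)^{-1}(S^{-1}+o(1))y_1$. By (9), (10) and Lemma 2,

$$\mathbb E\min\{|\hat\mu_b(x)-\mu(x)|,\ L^2e_n(b)\}=\mathbb E\Big|b^dam_*+\frac{\varsigma(x)}{\sqrt{nb}}\|K_*\|_2Z\Big|+o(e_n(b)).$$

Lemma 2, applied to every cell of length $h_0b$, shows that with probability tending to one the truncation is inactive for all $x$ and $b$. Each block contributes at most $CbL^2e_n(b)$ to the truncated loss. By Hoeffding's inequality, outside a negligible event, the truncated loss is within $L^3\sqrt b\,e_n(b)$ of its mean. A union bound over $b$ proves the second claim in (ii).

All the bounds are uniform over the covariates allowed by Lemma 1, so the conclusions also hold unconditionally. ◇

*Proof of Theorem 2.* Put $t=(nb^{2d+1})^{1/2}$ and

$$\Psi(t)=\int_{\mathcal T}\mathbb E|ta(x)+\varsigma(x)Z|\,\frac{f_X(x)}{\sigma(x)}\,dx.$$

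By (3), $\|v\|_K$ is a mixture of functions $|\alpha^\top v|$. The variable $\alpha^\top\Gamma$ has the law of $\|\alpha^\top R\|_2Z$, and $|\alpha^\top m|\le\sqrt2\|\alpha^\top R\|_2$. Hence

$$\Lambda_n(b)=\frac{nf_\varepsilon(0)}{\sqrt{nb}}\int\Psi(yt)\,\nu(dy),\qquad\mathcal R_n(b)=\frac{\|K_*\|_2}{\sqrt{nb}}\Psi(y_*t). \tag{17}$$

Here $y_*=|m_*|/\|K_*\|_2$, and $\nu$ is a finite measure carried by the ratios $y=|\alpha^\top m|/\|\alpha^\top R\|_2$. It depends only on $K$ and $p$, and $\int y\,\nu(dy)=\|m\|_K>0$.

With $\Phi$ the standard normal distribution function,

$$\Psi'(t)=\int_{\mathcal T}|a|\{2\Phi(t|a|/\varsigma)-1\}\frac{f_X}\sigma\,dx.$$

This function vanishes at zero and is strictly increasing and concave. Therefore $D(t)=(2d+1)t\Psi'(t)-\Psi(t)$ increases strictly from $-\Psi(0)<0$ to infinity. Let $t_*$ be its zero.

Since $(nb)^{-1/2}=n^{-d/(2d+1)}t^{-1/(2d+1)}$, the derivative of $\Lambda_n$ in $t$ has the sign of $\int D(yt)\,\nu(dy)$. This integral has a unique zero $t_J$, which does not depend on $n$. So $\Lambda_n$ decreases strictly up to $t_J$ and increases strictly afterwards.

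Apply Theorem 1(i) at a grid point for which $t\to t_J$, and Theorem 1(ii) on the whole grid. By Remark 1, both $\Lambda_n(\hat b)$ and $J_n(\hat b)$ equal $(1+o_p(1))\min_b\Lambda_n(b)$. Thus $n\hat b^{2d+1}\to t_J^2$ in probability, and (i) follows.

For odd $p$ we have $y_*>0$. The function $\Psi$ is increasing, and $\Psi(st)\le s\Psi(t)$ for $s\ge1$. Hence

$$\min(1,y/y_*)\le\frac{\Psi(yt)}{\Psi(y_*t)}\le\max(1,y/y_*).$$

By Theorem 1(ii) and Remark 1, $\mathcal L_n/\mathcal R_n\to1$ in probability uniformly on the grid. So (17) gives (ii) with

$$C(K,p)=\frac{\int\max(y_*,y)\,\nu(dy)}{\int\min(y_*,y)\,\nu(dy)}.\qquad ◇$$

*Proof of Corollary 1.* By (7) and the values in Section 4.2, $y_*^2=1/15$ and $\nu$ is carried by the numbers $y$ with

$$y^2=\frac{4/25}{9/10+9u^2/14}\in\Big[\frac{14}{135},\frac8{45}\Big],\qquad|u|\le1.$$

Since $D$ is increasing and $\int D(yt_J)\,\nu(dy)=0$, the ratio $t_*^2/t_J^2$ lies in the same interval. The risk $\mathcal R_n$ is minimized at $t=t_*/y_*$. Therefore

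$$(\hat b/b_n^*)^5\to y_*^2t_J^2/t_*^2\in[3/8,\ 9/14]$$

in probability.

By concavity, $\Psi'(t)\ge(t/t_*)\Psi'(t_*)$ for $t\le t_*$, and the reverse inequality holds for $t\ge t_*$. Integrating and using $5t_*\Psi'(t_*)=\Psi(t_*)$, we get

$$\Psi(\sqrt q\,t_*)\le\Psi(t_*)\{1+(q-1)/10\}\qquad\text{for every }q>0.$$

Consequently

$$\frac{\mathcal R_n(q^{1/5}b_n^*)}{\mathcal R_n(b_n^*)}\le q^{-1/10}\,\frac{9+q}{10}.$$

The right side decreases on $(0,1]$ and increases on $[1,\infty)$. For $\hat b$ the limiting $q$ lies in $[3/8,9/14]$, where the bound is below $1.0342$. For $2^{1/5}\hat b$ it lies in $[3/4,9/7]$, where the bound is below $1.00346$.

Finally, apply Theorem 1(ii) to $\mathcal B_n$ and, with a smaller $\delta$, to $2^{1/5}\mathcal B_n$. This replaces $\mathcal R_n$ by $\mathcal L_n$ and shows that $\min_{b\in\mathcal B_n}\mathcal L_n(b)=(1+o_p(1))\mathcal R_n(b_n^*)$. ◇

REFERENCES

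Bauer, F. and Reiß, M. (2008) Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24** 055009.

Borgwardt, K.H. (1987) *The Simplex Method: A Probabilistic Analysis.* Springer, Berlin.

Chaudhuri, P. (1991) Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

Chernozhukov, V., Fernández-Val, I. and Melly, B. (2022) Fast algorithms for the quantile regression process. *Empirical Economics* **62** 7–33.

Devroye, L. (1989) The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 533–580.

Freedman, D.A. (1975) On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Guerre, E. and Sabbah, C. (2012) Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28** 87–129.

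Hall, P. and Wand, M.P. (1988) Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.* **26** 59–88.

Koenker, R. and Bassett, G. (1978) Regression quantiles. *Econometrica* **46** 33–50.

Koenker, R. and d'Orey, V. (1987) Computing regression quantiles. *Appl. Statist.* **36** 383–393.

Meyer, M. and Woodroofe, M. (2000) On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Portnoy, S. (1991) Asymptotic behavior of the number of regression quantile breakpoints. *SIAM J. Sci. Statist. Comput.* **12** 867–883.

Portnoy, S. (2012) Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** 1714–1736.

Riedel, K.S. (1997) Improved asymptotics for zeros of kernel estimates via a reformulation of the Leadbetter–Cryer integral. *Statist. Probab. Lett.* **32** 351–356.

Spokoiny, V., Wang, W. and Härdle, W.K. (2013) Local quantile regression. *J. Statist. Plann. Inference* **143** 1109–1129.

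Yu, K. and Jones, M.C. (1998) Local linear quantile regression. *J. Am. Statist. Assoc.* **93** 228–237.

Zhao, Z. and Wu, W.B. (2006) Kernel quantile regression for nonlinear stochastic models. Technical Report 572, Department of Statistics, The University of Chicago.
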